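\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\textbf{\large On minimax balanced estimators of a continuous distribution function, parametric targets, and nomination sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Integrated balanced losses lead one to estimate a continuous distribution function $F$, or a transform $\tau(F)$, by averaging a target with a nonparametric estimator. We ask whether such an average can remain minimax under the ordinary, unbalanced loss. For a fixed target, a nontrivial average with the best invariant estimator never does. After that estimator is corrected by $O(1/n)$, the answer is governed by an eigenvalue condition, which we show to be necessary and sufficient. With a scalar data dependent weight, the condition fails for simple random sampling, holds for maxima-nomination sampling exactly when the set size is at least three, and holds for median-nomination sampling exactly when it is at least five. For a fitted normal target and simple random sampling, we obtain an estimator which, for all large $n$, is exactly minimax over all continuous distributions, and whose limiting risk at every normal distribution is below $79\%$ of the minimax risk.
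\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ be a random sample from a continuous distribution function (cdf) $F$, and let $\tau$ be a known increasing function. A classical measure of the error of an estimate $d$ of $\tau(F)$ is
\begin{equation}\label{loss}
L(d,F)=\int_{\RR}\{d(t)-\tau(F(t))\}^2\,dF(t),
\end{equation}
with risk $R(d,F)=\EE_FL(d,F)$. For identity $\tau$, Aggarwal (1955) found the best invariant estimator $d^*$, and Yu (1992), building on Yu and Chow (1991), proved it minimax. Brown (1988) showed that $d^*$ is inadmissible, and Yu (1989) did the same for various weighted losses. Earlier, Read (1972) had improved on $d^*$ for sample sizes beyond a bound depending on $F$. The estimators of Brown and Read stay within $O(1/n)$ of $d^*$, so that the proportion of the risk which they save tends to zero.

Jafari Jozani, Leblanc and Marchand (2013), hereafter JLM, extended the minimaxity of $d^*$ to H\"older continuous $\tau$, which covers nomination sampling. They also introduced integrated balanced losses, which add to \eqref{loss} a penalty for departing from a target $d_0$. These lead to \emph{balanced estimators}
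\begin{equation}\label{bal}
w\,d_0+(1-w)\,d^*\qquad\text{and}\qquad w\,d_0+(1-w)\,d_1,
\end{equation}
where $w=w(X,t)\in[0,1]$ and $d_1$ dominates $d^*$ (their Theorems 4 and 6). JLM evaluate these estimators under the balanced loss, and they end by suggesting a normal model as a target.

In this paper, we ask what balancing costs a user who cares only about \eqref{loss}. \emph{Can a balanced estimator give substantial weight to its target and still be minimax for the unbalanced loss?} It would then profit from a correct model and lose nothing under any incorrect one. We show that this is possible and, for fixed targets, determine exactly when.

The mechanism is the Stein effect. For a normal mean with covariance $\Sigma$, the condition $\operatorname{tr}\Sigma>2\lambda_{\max}(\Sigma)$ for James--Stein type shrinkage goes back to Bock (1975) and Brown (1975). Hansen (2016) and Cheng, Liao and Shi (2019) use conditions of this kind to obtain asymptotic dominance for finite dimensional parameters, and Olkin and Spiegelman (1987) average parametric and nonparametric density estimates. Asymptotic dominance does not answer our question, since minimaxity requires an exact inequality at every continuous $F$, and away from the target the margin is at most of order $n^{-2}$. We know of no published estimator which is exactly minimax under \eqref{loss} and saves a fixed proportion of the risk at some $F$.

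In Section 2, we show that the first estimator in \eqref{bal} cannot be minimax for a fixed target (Theorem \ref{never}), and we construct an estimator $d_1$ for general $\tau$ (Theorem \ref{brown}). Section 3 gives the necessary and sufficient condition for the second estimator in \eqref{bal} (Theorem \ref{main}), and Section 4 evaluates it for nomination sampling. Section 5 treats the fitted normal target (Theorem \ref{normal}). Concluding remarks follow in Section 6, and the proofs are collected in the Appendix.

\section{Balancing the best invariant estimator of $\tau(F)$}

\subsection{Preliminaries and an impossibility result}

Let $n\ge2$, let $\FF$ be the class of continuous cdf's, and let the action space $\A$ consist of the nondecreasing functions from $\RR$ into $[0,1]$. We write $F_n$ for the empirical cdf, $P^{-1}(u)=\inf\{t:P(t)\ge u\}$ for the quantile function of a cdf $P$, and $\bar u=u(1-u)$. Throughout, $\tau$ maps $[0,1]$ continuously onto itself, is $C^2$ on $(0,1)$, and satisfies
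\begin{equation}\label{tau}
0<\tau'(u)\le C\,\bar u^{\,\alpha-1},\qquad |\tau''(u)|\le C\,\bar u^{\,\alpha-2}
\end{equation}
for some $C<\infty$ and $\alpha\in(0,1/2]$. This includes all powers $u^m$, $m>0$, and the transforms of Section 4, and it makes $\tau$ H\"older continuous of order $\alpha$.

Let $u^*_i=u^*_{i,n}$ be the mean of $\tau$ under the Beta$(i+1,n-i+1)$ law. By Corollary 1 and Theorem 2 of JLM, the estimator $d^*(t)=u^*_{nF_n(t)}$ is best invariant and minimax, with constant risk $r_n$. Hence \emph{an estimator $d$ is minimax if and only if $R(d,F)\le r_n$ for all $F\in\FF$}. For identity $\tau$, $r_n=1/\{6(n+2)\}$.

We consider weights
\begin{equation}\label{w}
w(X,t)=v(X)\,a(F_n(t)),
\end{equation}
where $v$ is any statistic with values in $[0,1]$ and $a$ is a \emph{profile}. By this we mean either $a\equiv1$, in which case we call the weight \emph{scalar}, or a $C^1$ function $a:[0,1]\to(0,1)$ which is constant near $0$ and near $1$. Thus $a(F_n(t))$ is an invariant weight in the sense of JLM, while $v$ may react to the fit of the target.

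\begin{thm}\label{never}
Let $d_0\in\FF$ be fixed, and let $w$ be as in \eqref{w}. For every $n$, if $w\,d_0+(1-w)\,d^*$ is minimax, then $v(X)=0$ almost surely under every $F\in\FF$.
\end{thm}
\begin{proof} See Section \ref{pnever}. \end{proof}

\subsection{Inadmissibility of the best invariant estimator}

To get around Theorem \ref{never}, we first create a margin below $r_n$. The idea of doing so by counting the observations on either side of a fixed point is due to Brown (1988), who treated identity $\tau$.

Fix $x_0\in\RR$, and write $p=F(x_0)$ and $\hat p=F_n(x_0)$. Fix also a smooth function $\beta:(0,1)\to[0,1]$ with compact support and $\int_0^1(1-\beta)\le1/44$. For $\epsilon>0$, set
\begin{equation}\label{d1}
d_1(t)=d^*(t)+\frac{\epsilon}{n}\,\hat p(1-\hat p)\,\big\{2(1-2\hat p)-9(1-2F_n(t))\big\}\,\frac{\beta}{\tau'}(F_n(t)),
\end{equation}
with $\beta/\tau'=0$ at $0$ and $1$.

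\begin{thm}\label{brown}
For every sufficiently small $\epsilon$ there is $c_0>0$ such that, for all large $n$, $d_1$ takes values in $\A$ and
\[
R(d_1,F)\le r_n-2c_0\,\bar p/n^2\qquad\text{for all }F\in\FF .
\]
\end{thm}
\begin{proof} See Section \ref{pbrown}. \end{proof}

We fix such an $\epsilon$ from now on.

\section{Minimax balanced estimators}

Let the target be $d_0=\tau(G)$, with $G\in\FF$ and $x_0$ chosen so that $0<G(x_0)<1$. For a fixed profile $a$ and statistics $v_n\in[0,1]$, consider
\begin{equation}\label{dn}
\hat d_n=w\,d_0+(1-w)\,d_1,\qquad w=v_n(X)\,a(F_n(t)).
\end{equation}
Let $\BB$ be a Brownian bridge, with covariance $K(x,y)=\min(x,y)-xy$, and let $\Sigma$ be the covariance operator of $Z=\sqrt a\,\tau'\,\BB$ in $L^2(0,1)$. With $\varrho(u)=a(u)\tau'(u)^2\bar u$, its trace and largest eigenvalue are
\begin{equation}\label{Tl}
T=\int_0^1\varrho,\qquad
\lambda=\max\Big\{\int_0^1\frac{\varrho f^2}{\bar u}\,du:\ f(0)=f(1)=0,\ \int_0^1f'^2=1\Big\}.
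\end{equation}
Put $\kappa=T/\lambda$. When $\kappa>2$, we can choose constants
\begin{equation}\label{const}
1<\delta<\gamma<\kappa/2,\qquad 0<c<2(T-2\gamma\lambda),
\end{equation}
and define $\omega(x)=\min\{1,(c/x)^\gamma\}$ and
\begin{equation}\label{vn}
W_n=n\int_0^1a(u)\{\tau(u)-d_0(F_n^{-1}(u))\}^2du,\qquad v_n=\{\omega(W_n)-n^{-\delta}\}_+ .
\end{equation}
For identity $\tau$ and $a\equiv1$, $W_n$ is the Cram\'er--von Mises statistic $n\int(F_n-d_0)^2\,dd_0$. The value $\gamma=1$ would give the positive-part James--Stein weight. Taking $\gamma>1$ makes the weight decay fast enough for the margin of Theorem \ref{brown} to absorb its effect far from the target.

\begin{thm}\label{main}
\begin{enumerate}
\item[(a)] Suppose that $\kappa>2$, and let $v_n$ be given by \eqref{vn}. There is $n_0$ such that, for $n\ge n_0$, $\hat d_n$ takes values in $\A$ and
\begin{equation}\label{dom}
R(\hat d_n,F)\le r_n-c_0\,\bar p/n^2\qquad\text{for all }F\in\FF .
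\end{equation}
Thus $\hat d_n$ is minimax and dominates $d^*$. Moreover, $\limsup_nR(\hat d_n,G)/r_n<1$.
\item[(b)] Suppose that $\kappa\le2$, and let $v_n\in[0,1]$ be arbitrary statistics. If $\hat d_n$ is minimax for all large $n$, or merely $\limsup_n\sup_FR(\hat d_n,F)/r_n\le1$, then $v_n\to0$ in probability under $G$, and $R(\hat d_n,G)/r_n\to1$.
\end{enumerate}
\end{thm}
\begin{proof} See Sections \ref{aux} to \ref{pb}. \end{proof}

We say that \emph{balancing is free} if some sequence \eqref{dn} is minimax for all large $n$ and has $\limsup_nR(\hat d_n,G)/r_n<1$. By Theorem \ref{main}, this happens if and only if $\kappa>2$, whatever the fixed target. The condition can often be read from the shape of $\varrho$.

\begin{lemma}\label{shape}
Let $\varrho$ in \eqref{Tl} be any positive, continuous and integrable function on $(0,1)$, symmetric about $1/2$. If it is nondecreasing on $(0,1/2]$, then $\kappa\le2$. If it is strictly decreasing there, then $\kappa>2$.
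\end{lemma}

\begin{cor}\label{always}
For every $\tau$ satisfying \eqref{tau}, there is a profile for which balancing is free.
\end{cor}
\begin{proof} Both statements are proved in Section \ref{pshape}. \end{proof}

\begin{example}\label{srs}
For identity $\tau$ and scalar weights, $T=1/6$ and $\lambda=1/\pi^2$, so that $\kappa=\pi^2/6<2$. No scalar weight, however it uses the data, makes balancing toward a fixed cdf free. A weight which varies suitably with the rank of $t$ does.
\end{example}

\section{Application to nomination sampling}

Here each $X_i$ is an order statistic of given rank from its own set of $k$ units, and $\tau(F)$ is the cdf of a single unit. We use scalar weights, and \eqref{loss} is the loss $L_1$ of JLM. The two corollaries below are proved in Section \ref{pshape}.

\subsection{Maxima-nomination sampling}

For maxima, $\tau(u)=u^{1/k}$. Minima lead to the same $\kappa$ by symmetry. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$.

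\begin{cor}\label{maxima}
Under maxima-nomination sampling, $\kappa=j_{k/2}^2/\{2(k+2)\}$, and balancing with a scalar weight is free if and only if $k\ge3$.
\end{cor}

For $k=1,\ldots,5$, the values of $\kappa$ are $1.645$, $1.835$, $2.019$, $2.198$ and $2.373$.

\begin{rem}
The saving can be large. For scalar weights, the proof of Theorem \ref{main}(a) gives $R(\hat d_n,G)/r_n\to\EE[\{1-\omega(Q)\}^2Q]/T$, with $Q=\int Z^2$. If $\kappa>4\gamma$, we may take $c=T$, and the limit is at most $\gamma^2\operatorname{Var}(Q)/T^2\le2\gamma^2/\kappa$. As $j_\nu>\nu$, this is $O(1/k)$.
\end{rem}

\subsection{Median-nomination sampling}

For medians of sets of odd size $k$, $\tau=\Psi^{-1}$, where $\Psi$ is the Beta$(\frac{k+1}2,\frac{k+1}2)$ cdf.

\begin{cor}\label{median}
Under median-nomination sampling, balancing with a scalar weight is free if and only if $k\ge5$.
\end{cor}

\section{A case study: the fitted normal target}

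Let $\tau$ be the identity and $d_0(t)=\Phi((t-\hat\mu)/\hat\sigma)$, where $\hat\mu$ and $\hat\sigma$ are the normal maximum likelihood estimators. Example \ref{srs} suggests that scalar weights should fail. However, fitting the two parameters removes most of the leading components of the bridge. This raises the ratio of trace to largest eigenvalue from $\pi^2/6$ to more than $2.87$.

Let $v_n$ be as in \eqref{vn} with this $d_0$, so that $W_n$ is the Cram\'er--von Mises statistic for normality, and with $a\equiv1$, $c=0.035$, $\gamma=1.01$ and $\delta=1.005$. Since $\hat\mu$ and $\hat\sigma$ can behave arbitrarily badly over $\FF$, we add a safeguard. With $b_n=(\log n)^2$, set
\[
\hat\chi=\min\big\{1,\,(b_n\hat\sigma\,\hat p(1-\hat p)-1)_+\big\},\qquad
w_n=v_n\,\hat\chi^{\,3}\,\II\big(\max_i|X_i|\le b_n\big).
\]
Under any normal distribution, $w_n=v_n$ with probability tending to one.

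\begin{thm}\label{normal}
There is $n_0$ such that, for $n\ge n_0$, the estimator
\[
\hat d_n(t)=w_n\,\Phi\Big(\frac{t-\hat\mu}{\hat\sigma}\Big)+(1-w_n)\,d_1(t)
\]
satisfies \eqref{dom}. It is therefore minimax over all continuous distributions and dominates $d^*$. For every normal $F$,
\[
\lim_{n\to\infty}R(\hat d_n,F)/r_n<0.79 .
\]
\end{thm}
\begin{proof} See Section \ref{pnormal}. \end{proof}

For the fitted normal cdf itself, which is inconsistent outside the model, the limiting ratio is $7/(2\sqrt3\,\pi)\approx0.643$. More than half of the benefit of assuming normality is thus available without any increase in the risk at any continuous $F$.

\section{Concluding remarks}

Balanced estimators were designed for a loss which rewards closeness to a target. We have shown that they can also be justified without that reward, provided that the nonparametric component is corrected and the eigenvalue condition holds. Our positive results have three limitations. The bound $n_0$ does not depend on $F$, but the proofs give no value for it. The safeguard and the point $x_0$ make the estimator of Theorem \ref{normal} depend on the units of measurement, so its saving is not uniform over the normal family. Finally, $0.79$ is only an upper bound, and we leave open the smallest ratio attainable by minimax estimators.

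\section{Appendix}

Below, $C$ and $c_1$ denote positive constants which may change from line to line. We put $U_i=F(X_i)$, let $\UU_n$ be the empirical cdf of the $U_i$, and set $\BB_n(u)=\sqrt n\{\UU_n(u)-u\}$. Almost surely, $F_n=\UU_n\circ F$.

\subsection{Proof of Theorem \ref{never}}\label{pnever}

We use Ramsey's theorem to make $v$ nearly constant, a device familiar from Moran, Snir and Manber (1985). It plays the role that the lemma of Yu and Chow plays in JLM. The loss of the balanced estimator minus that of $d^*$ is $v^2B-2vA$, where
\[
A=\int a(F_n)(d^*-d_0)(d^*-\tau(F))\,dF,\qquad B=\int a(F_n)^2(d^*-d_0)^2\,dF .
\]
Averaging $v$ over permutations of the sample preserves its mean and does not increase the risk, so we take $v$ symmetric. By conditioning, it suffices to prove $\EE_Pv=0$ for each $P\in\FF$ supported on a half-line $[t_0,\infty)$.

Let $I_i=(t_0-i,t_0-i+1)$. For a set $S$ of $n-j$ positive integers, let $m_j(S)$ be the mean of $v$ when $j$ observations come from $P$ and one is uniform on each $I_i$, $i\in S$. By Ramsey's theorem, for each $M$ there is a set $N_M$ of $M$ integers exceeding $M$ such that each of $m_0,\ldots,m_n$ varies by at most $1/M$ over the subsets of $N_M$. Along a subsequence, these values converge to constants, again denoted by $m_j$, and $m_n=\EE_Pv$.

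Let $P_M$ be uniform on $\bigcup_{i\in N_M}I_i$, and take $F=(1-\eta)P_M+\eta P$ with $0<\eta\le1/2$. As $M\to\infty$, $d_0\to0$ uniformly on the support of $P_M$. Since $d^*\ge u_0^*>0$, we get $B\ge c_1$ and $|A-A'|\le C\eta^\alpha+o(1)$, where the constants do not depend on $\eta$ and
\[
A'=\int a(F_n)\,d^*\,(d^*-\tau(P_M))\,dP_M .
\]
Condition on exactly $j$ observations coming from $P$. With probability tending to one, the others occupy distinct intervals, and the set $S$ of these intervals determines $A'$ up to $O(1/M)$. Hence $\EE[vA'\mid j]=m_j\,\EE[A'\mid j]+o(1)$. Moreover,
\[
\EE[A'\mid j]=\frac1{n-j+1}\sum_{i=0}^{n-j}a(i/n)\,u^*_{i,n}\,(u^*_{i,n}-u^*_{i,n-j})\le0,
\]
because Beta$(i+1,n-i+1)$ decreases stochastically in $n$. Also $\EE[v^2\mid j]\ge m_j^2+o(1)$. Minimaxity therefore gives
\[
\sum_{j=0}^n\binom nj\eta^j(1-\eta)^{n-j}\,m_j\,(c_1m_j-C\eta^\alpha)\le0 .
\]
For small $\eta$, each term with $m_j>0$ is positive. So all the $m_j$ vanish.

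\subsection{Proof of Theorem \ref{brown}}\label{pbrown}

Integration by parts shows that $(n+2)(u^*_{i+1}-u^*_i)$ is the mean of $\tau'$ under Beta$(i+2,n-i+1)$. Thus
\begin{equation}\label{jump}
n(u^*_{i+1}-u^*_i)-\tau'(i/n)\to0
\end{equation}
uniformly for $i/n$ in compact subsets of $(0,1)$. The correction in \eqref{d1} is confined to such ranks and has jumps $O(n^{-2})$. Hence $d_1\in\A$ for large $n$.

For a $C^1$ function $\eta$ with compact support in $(0,1)$, let
\[
L_\eta=\int_0^1\eta(\UU_n(u))\{u^*_{n\UU_n(u)}-\tau(u)\}\,du .
\]
The definition of $u_i^*$ gives $\EE L_\eta=0$. We claim that, for $f(p)=p^j(1-p)^l$ with $j,l\ge1$,
\begin{equation}\label{cov}
n\,\EE[f(\hat p)L_\eta]=f'(p)\int_0^1K(p,u)\,\eta(u)\tau'(u)\,du+\bar p\cdot o(1),
\end{equation}
uniformly in $p$. Let $r=j+l$, let $N\sim\text{Bin}(n-r,u)$, and put
\[
\psi_n(u,i)=\EE\big[\eta((N+i)/n)\{u^*_{N+i}-\tau(u)\}\big],\qquad 0\le i\le r .
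\]
By \eqref{jump}, $n\{\psi_n(u,i+1)-\psi_n(u,i)\}\to\eta(u)\tau'(u)$ boundedly. Now $\EE[L_\eta\mid U_1,\ldots,U_r]=\int\psi_n(u,\#\{i\le r:U_i\le u\})\,du$, and this variable has mean zero. Hence, uniformly in $U_1,\ldots,U_r$,
\[
n\,\EE[L_\eta\mid U_1,\ldots,U_r]=\sum_{i\le r}\int_0^1\{\II(U_i\le u)-u\}\,\eta(u)\tau'(u)\,du+o(1).
\]
Multiply by the indicator of $\{U_1,\ldots,U_j\le p<U_{j+1},\ldots,U_r\}$, whose mean is at most $\bar p$, and take expectations. This yields the right side of \eqref{cov}. Finally, $f(\hat p)$ is the average of such indicators over all $r$-tuples of indices. A proportion $O(1/n)$ of the tuples have a repeated index, and each of these gives zero or an indicator of the same kind with smaller $r$, contributing $O(\bar p)$. This proves \eqref{cov}.

The correction in \eqref{d1} is $(\epsilon/n)\sum_{i=1}^2f_i(\hat p)\eta_i(F_n)$, with
\[
f_1=2\bar p(1-2p),\quad f_2=-9\bar p,\quad \eta_1\tau'=\beta,\quad \eta_2\tau'=(1-2u)\beta .
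\]
With $y=1-2p$, we have $f_1'=3y^2-1$, $f_2'=-9y$, $\int K(p,u)\,du=\bar p/2$ and $\int K(p,u)(1-2u)\,du=\bar py/6$. If $\beta$ were $1$, the two main terms in \eqref{cov} would thus add up to $-\bar p/2$. Since $K(p,u)\le\bar p$, the actual $\beta$ changes this by at most $11\bar p\int(1-\beta)\le\bar p/4$. The squared correction is at most $C\epsilon^2\hat p(1-\hat p)/n^2$. Therefore
\[
n^2\{R(d_1,F)-r_n\}\le\bar p\,\{-\epsilon/2+C\epsilon^2+o(1)\}
\]
uniformly in $F$, and the result follows.

\subsection{Two auxiliary lemmas}\label{aux}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(0,1)$, and $|V|_q=(\EE|V|^q)^{1/q}$. The notation $V_n=O_*(t_n)$ means that $|V_n|_q=O(t_n)$ for every $q<\infty$, and similarly for $o_*$. Note that $O_*(1)$ variables which tend to zero in probability are $o_*(1)$. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), hereafter DKW, $\PP(\|\BB_n\|_\infty>x)\le Ce^{-2x^2}$. Let $e_n(u)=\sqrt n\{u^*_{n\UU_n(u)}-\tau(u)\}$.

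\begin{lemma}\label{en}
(a) For $u\in[0,1]$, both $|e_n(u)|_q$ and $\sqrt n\,|\tau(\UU_n(u))-\tau(u)|_q$ are at most $C_q(\bar u+1/n)^{\alpha-1/2}$. In particular, $\|e_n\|=O_*(1)$.

(b) $e_n(u)-\tau'(u)\BB_n(u)\to0$ in probability for each $u\in(0,1)$, and $\EE\|e_n-\tau'\BB_n\|^2\to0$.

(c) $\int_0^1|\EE e_n(u)|\,du\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Treating the cases $|x-u|\le\bar u/2$ and $|x-u|>\bar u/2$ separately, \eqref{tau} gives
\begin{gather*}
|\tau(x)-\tau(u)|\le C\min\{|x-u|^\alpha,\ \bar u^{\,\alpha-1}|x-u|\},\\
|\tau(x)-\tau(u)-\tau'(u)(x-u)|\le C\bar u^{\,\alpha-2}(x-u)^2 .
\end{gather*}
Given $n\UU_n(u)=i$, let $S$ be Beta$(i+1,n-i+1)$, so that $e_n(u)=\sqrt n\,\EE[\tau(S)-\tau(u)\mid\UU_n(u)]$. Binomial and beta moment bounds show that $|S-u|_q$ and $|\UU_n(u)-u|_q$ are at most $C_q\{(\bar u+1/n)/n\}^{1/2}$. The first inequality and Minkowski's inequality now give (a). Since $|\EE[S\mid\UU_n(u)]-\UU_n(u)|\le1/n$, the second inequality and dominated convergence give (b). The second inequality also gives $|\EE e_n(u)|\le C\bar u^{\,\alpha-1}/\sqrt n$ for $\bar u\ge1/n$. For $\bar u<1/n$, the same bound follows from (a). This proves (c).
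\end{proof}

In particular, $nr_n\to\int\tau'^2\bar u\,du$. The next lemma is the main estimate. It controls the sign of the risk difference even when this difference tends to zero.

\begin{lemma}\label{key}
Let $Y_n,Z_n$ be random elements of $L^2(0,1)$ with norms $O_*(1)$. Assume that they converge jointly in law to a centred Gaussian pair $(Y,Z)$, with $Z$ independent of $Y-Z$. Let the covariance $\Sigma$ of $Z$ have trace $T$ and largest eigenvalue $\lambda$, and assume \eqref{const}. Let $\xi_n\in L^2(0,1)$ be nonrandom, with $\EE\ip{\xi_n}{Y_n}\to0$ and with $s=\|\xi_n\|$ either bounded or tending to infinity. Suppose that
\begin{gather*}
A_n=\ip{\xi_n+Z_n}{Y_n}+o_*(1),\qquad 0\le B_n\le\|\xi_n+Z_n\|^2+o_*(1+s^2),\\
0\le W_n=\|\xi_n+Z_n\|^2+o_*(1+s).
\end{gather*}
Put $v_n=\{\omega(W_n)-n^{-\delta}\}_+$ and $\Delta_n=v_n^2B_n-2v_nA_n$. Then, for large $n$,
\[
\EE\Delta_n\le-c_1(1+s)^{-2\gamma}+Cn^{-\delta},\qquad \Delta_n=O_*\big((1+s)^{1-2\gamma}\big).
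\]
\end{lemma}

\begin{proof}
Suppose first that $s$ is bounded, so that $\Delta_n=O_*(1)$. Let $H=\xi_n+Z$ and $Q=\|H\|^2$. Since $\omega$ is bounded and Lipschitz, Skorokhod's representation and the moment bounds give
\[
\EE\Delta_n\le\EE\big[\omega(Q)^2Q-2\omega(Q)\ip HY\big]+o(1).
\]
By independence, we may replace $Y$ by $Z$. Stein's (1981) identity and the bound $x\omega'(x)\ge-\gamma\omega(x)$ give
\[
\EE[\omega(Q)\ip HZ]=\EE[T\omega(Q)+2\omega'(Q)\ip H{\Sigma H}]\ge(T-2\gamma\lambda)\,\EE\omega(Q).
\]
As $x\omega(x)\le c$, we obtain $\EE\Delta_n\le-\{2(T-2\gamma\lambda)-c\}\,\EE\omega(Q)+o(1)$, and $\EE\omega(Q)$ is bounded away from zero.

Now let $s\to\infty$. Then $W_n/s^2=1+2\ip{\xi_n}{Z_n}/s^2+o_*(1/s)$, so that $\PP(W_n<s^2/2)=O(s^{-q})$ for every $q$. Taylor's formula on the complementary event gives
\[
\omega(W_n)/\omega(s^2)=1-2\gamma\ip{\xi_n}{Z_n}/s^2+o_*(1/s).
\]
With $A_n=O_*(s)$ and $B_n=O_*(s^2)$, this proves the second assertion. It also yields
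\[
\frac{\EE[\omega(W_n)A_n]}{\omega(s^2)}=\EE\ip{\xi_n}{Y_n}+\EE\ip{Z_n}{Y_n}-\frac{2\gamma}{s^2}\,\EE\big[\ip{\xi_n}{Z_n}\ip{\xi_n}{Y_n}\big]+o(1).
\]
Here $\EE\ip{Z_n}{Y_n}\to T$, and $\EE[Z_n\otimes Y_n]\to\Sigma$ in operator norm. So the right side is at least $T-2\gamma\lambda+o(1)$. Next, $\EE[v_n^2B_n]=O(s^{2-4\gamma})=o(\omega(s^2))$, because $\gamma>1$. Finally, $v_n=\omega(W_n)-\psi(W_n)$ with $\psi=\min(\omega,n^{-\delta})$, and $|\psi(x)-\psi(s^2)|\le Cn^{-\delta}|x/s^2-1|$ for all $x\ge0$. Since $\EE A_n=O(1)$, it follows that $\EE[\psi(W_n)A_n]=O(n^{-\delta})$. Adding the three estimates completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}\label{pa}

\emph{Step 1: monotonicity.} Suppose that $|\tau(F_n(t))-d_0(t)|=\eta$ for some $t$. By monotonicity and H\"older continuity, $|\tau(u)-d_0(F_n^{-1}(u))|\ge\eta/2$ on an interval of length $c_1\eta^{1/\alpha}$ adjacent to $F_n(t)$. Thus $W_n\ge c_1n\eta^{2+1/\alpha}$. As $v_n>0$ forces $W_n<cn^{\delta/\gamma}$, there is $\zeta>0$ such that, for large $n$,
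\begin{equation}\label{close}
v_n>0\quad\Longrightarrow\quad\|\tau(F_n)-d_0\|_\infty\le n^{-\zeta}.
\end{equation}
The estimate $\hat d_n$ is nondecreasing between observations. At an observation $t$, its jump is
\[
\{1-w(t)\}\{d_1(t)-d_1(t-)\}-\{w(t)-w(t-)\}\{d_1(t-)-d_0(t)\}.
\]
The second term vanishes unless $v_n>0$, $\max a<1$ and $F_n(t)$ lies in a fixed compact subset of $(0,1)$. In that case it is $o(1/n)$ by \eqref{close}, while the first term is at least $c_1/n$ by \eqref{jump}. So $\hat d_n\in\A$ for large $n$.

\emph{Step 2: localization.} Suppose that \eqref{dom} fails along a sequence $n\to\infty$, with $F$ depending on $n$. By Theorem \ref{brown},
\begin{equation}\label{fail}
R(\hat d_n,F)-R(d_1,F)>c_0\,\bar p/n^2 .
\end{equation}
Losses lie in $[0,1]$, so $\PP(v_n>0)>c_0\bar p/n^2$. By \eqref{close}, $v_n>0$ requires at least two observations on each side of $x_0$, so $\PP(v_n>0)\le2n^2\bar p^{\,2}$. Together, these give $\bar p>c_0/(2n^4)$ and then $\PP(v_n>0)\ge n^{-7}$. By DKW, some sample has both $v_n>0$ and $\|F_n-F\|_\infty\le n^{-1/4}$. Hence $h=\tau(F)-d_0$ satisfies $\|h\|_\infty\to0$, and $p\to G(x_0)\in(0,1)$.

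We have $n\{L(\hat d_n,F)-L(d_1,F)\}=v_n^2B_n-2v_nA_n$, where
\begin{equation}\label{AB}
A_n=n\int a(F_n)(d_1-d_0)(d_1-\tau(F))\,dF,\qquad B_n=n\int a(F_n)^2(d_1-d_0)^2\,dF .
\end{equation}
If Lemma \ref{key} applies along a subsequence, the left side of \eqref{fail} is at most $Cn^{-1-\delta}$, a contradiction. We apply it with
\[
\xi_n=\sqrt{na}\;h\circ F^{-1},\qquad Y_n=Z_n=\sqrt{na}\,(d_1\circ F^{-1}-\tau)=\sqrt a\,e_n+O(n^{-1/2}).
\]
Lemma \ref{en} and the central limit theorem in $L^2(0,1)$ give the required moments and the limit $Y=Z=\sqrt a\,\tau'\BB$. They also give $\EE\ip{\xi_n}{Y_n}=O(\|h\|_\infty)\to0$. The conditions on $A_n$ and $B_n$ follow from $a\le1$ and $\|a(\UU_n)-a\|_\infty=O_*(n^{-1/2})$. Only $W_n$ remains to be examined.

\emph{Step 3: expansion of $W_n$.} Replacing $F_n$ by $F$ in \eqref{vn} turns $W_n$ into $s^2$. Use the identity
\[
\{\tau(u)-d_0(x)\}^2=\tau(u)^2-2\int_{-\infty}^x\{\tau(u)-d_0(t)\}\,dd_0(t)
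\]
at $x=F_n^{-1}(u)$ and $x=F^{-1}(u)$. Fubini's theorem gives
\begin{align*}
W_n-s^2&=2n\int\!\!\int_{F(t)}^{F_n(t)}a(u)\{\tau(u)-d_0(t)\}\,du\,dd_0(t)\\
&=2\Lambda_n+\int\Gamma_n(F)\,dd_0+O(\|h\|_\infty\|\BB_n\|_\infty^2),
\end{align*}
where
\[
\Lambda_n=n\int a(F)\,h\,(F_n-F)\,dd_0,\qquad \Gamma_n(x)=2n\int_x^{\UU_n(x)}a(u)\{\tau(u)-\tau(x)\}\,du .
\]

By Lemma \ref{en}(a) and $|\BB_n(x)|_q\le C_q(\bar x+1/n)^{1/2}$, the norms $|\Gamma_n(x)|_q$ are bounded in $x$ and $n$. We have $\int\Gamma_n(F)\,dd_0=\int_0^1\Gamma_n(x_n(u))\tau'(u)\,du$, where $x_n(u)=F(G^{-1}(u))\to u$. For fixed $u$, the difference $\Gamma_n(x_n(u))\tau'(u)-a(u)e_n(u)^2$ is $o_*(1)$, since both terms equal $a\tau'^2\BB_n(u)^2+o_P(1)$. Its $q$-norm is at most $C_q(\tau'(u)+\bar u^{\,2\alpha-1})$, which is integrable. Hence $\int\Gamma_n(F)\,dd_0=\|Z_n\|^2+o_*(1)$.

Since $dd_0=d\tau(F)-dh$,
\[
\Lambda_n=\ip{\xi_n}{\sqrt a\,\tau'\BB_n}-\frac n2\int a(F)(F_n-F)\,d(h^2).
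\]
After integration by parts, the second term, with its sign, equals $\frac12\sum_i\{g(X_i)-\EE g(X_i)\}$, where $g(x)=a(F(x))h(x)^2+\int_x^\infty h^2a'(F)\,dF$. Its variance is at most $C\|h\|_\infty^2s^2$. With Lemma \ref{en}(b), this shows that $|\Lambda_n-\ip{\xi_n}{Z_n}|_2=o(1+s)$. Also, $\Lambda_n$ is a sum of independent centred variables bounded by $1$, so Rosenthal's inequality gives $\Lambda_n=O_*(1+s)$. Therefore $\Lambda_n=\ip{\xi_n}{Z_n}+o_*(1+s)$. This is the required expansion of $W_n$, and \eqref{dom} is proved.

Finally, take $F=G$, so that $s=0$. Lemma \ref{key} gives $nR(\hat d_n,G)\le nr_n-c_1+o(1)$, which is the last assertion. If $a\equiv1$, then $nL(\hat d_n,G)=(1-v_n)^2\|Z_n\|^2$, whose mean tends to $\EE[\{1-\omega(Q)\}^2Q]$ with $Q=\|Z\|^2$.

\subsection{Proof of Theorem \ref{main}(b)}\label{pb}

Bock's (1975) necessary condition concerns weights which depend on the data through a quadratic form. We need a version for arbitrary weights. As in Hodges and Lehmann (1951), we derive a differential inequality which has no nonzero global solution.

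\begin{lemma}\label{gauss}
Let $\lambda_1\ge\lambda_2\ge\cdots>0$ with $T=\sum\lambda_j\le2\lambda_1$, and let $a_0>0$. Let $z_j\sim N(\theta_j,1)$ be independent, and put $Q=\sum\lambda_jz_j^2$. If a measurable $v(z)\in[0,1]$ satisfies
\begin{equation}\label{gin}
a_0\,\EE_\theta[v^2Q]\le2\,\EE_\theta\Big[v\sum\lambda_jz_j(z_j-\theta_j)\Big]\qquad\text{for all }\theta\in\ell^2,
\end{equation}
then $v=0$ almost surely.
\end{lemma}

\begin{proof}
Rescale so that $\lambda_1=1$. For $b\in\RR$ and $t\ge0$, take $\theta_1=b$ and independent $\theta_j\sim N(0,e^{2\lambda_jt}-1)$, $j\ge2$. This prior is carried by $\ell^2$. Let $m(b,t)=\EE_{b,t}v$ be the resulting mean of $v$. The marginal laws of $z$ are mutually equivalent, with scores $z_1-b$ and $\sum_{j\ge2}\lambda_j(e^{-2\lambda_jt}z_j^2-1)$. So $m$ has bounded continuous partial derivatives $m_b$, $m_{bb}$ and $m_t$. For $j\ge2$, $\EE[z_j-\theta_j\mid z]=e^{-2\lambda_jt}z_j$, and averaging \eqref{gin} gives
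\[
a_0\,\EE_{b,t}[v^2Q]\le2\,(m_t+m_{bb}+bm_b+Tm).
\]
By the Cauchy--Schwarz inequality, $m^2\le\EE_{b,t}[v^2Q]\,\EE_{b,t}[1/Q]$, and \eqref{gin} implies $\EE_{b,t}[v^2Q]\le4T/a_0^2$. Keeping only $z_2,z_3,z_4$ in $Q$ shows that $\EE_{b,t}[1/Q]\le Ce^{-2\lambda_4t}$. Splitting according to whether $|z_1|\ge|b|/2$ then shows that $\EE_{b,t}[1/Q]\le C/(1+b^2)$. Thus
\begin{equation}\label{pde}
m_t+m_{bb}+bm_b+Tm\ge c_1(1+b^2)\,m^2,\qquad m\le Ce^{-\lambda_4t}.
\end{equation}

Let $\varphi_t$ be the $N(0,e^{2t}-1)$ density. For $b_0\ge\sqrt3$ and $b\ge0$, put
\[
g(b,t)=\varphi_t(b-b_0e^t)-\varphi_t(b+b_0e^t).
\]
This is a subprobability density which solves $g_t=g_{bb}-(bg)_b$, vanishes at $b=0$, and tends to the point mass at $b_0$ as $t\downarrow0$. With $x=1-e^{-2t}$,
\[
g_b(0,t)=\sqrt{2/\pi}\;b_0\,e^{-2t}\,x^{-3/2}e^{-b_0^2/(2x)}\le b_0\,e^{-b_0^2/2}\,e^{-2t},
\]
because the factor involving $x$ increases on $(0,1]$. Let $y(t)=e^{Tt}\int_0^\infty mg\,db$. Integration by parts, \eqref{pde} and $T\le2$ give
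\begin{align*}
y'(t)&=e^{Tt}\int_0^\infty(m_t+m_{bb}+bm_b+Tm)\,g\,db-e^{Tt}m(0,t)\,g_b(0,t)\\
&\ge c_1e^{Tt}\int_0^\infty(1+b^2)\,m^2g\,db-\ell(t),
\end{align*}
where $\ell(t)=Cb_0e^{-b_0^2/2}e^{-\lambda_4t}$ and $C$ does not depend on $b_0$.

Suppose that $v$ is not almost surely zero. Changing the sign of $z_1$ if necessary, $\EE_0[v\,\II(z_1>\eta)]>0$ for some $\eta>0$. Then $y(0+)=e^{-b_0^2/2}\,\EE_0[ve^{b_0z_1}]\ge c_1e^{\eta b_0-b_0^2/2}$, which exceeds $\int_0^\infty\ell$ for large $b_0$. Fix such a $b_0$. The function $\tilde y(t)=y(t)-\int_t^\infty\ell$ is then positive and nondecreasing.

For $t\ge1$, we have $g(b,t)\le Cbe^{-2t}$. Splitting the integral at $b=e^t$ gives $\int_0^\infty g/(1+b^2)\,db\le Cte^{-2t}$. By the Cauchy--Schwarz inequality,
\[
\tilde y'(t)\ge c_1e^{(2-T)t}\,y(t)^2/t\ge c_1\,\tilde y(t)^2/t .
\]
Hence $1/\tilde y(1)\ge c_1\int_1^\infty dt/t=\infty$, a contradiction.
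\end{proof}

We now prove (b), taking $U_i=G(X_i)$. Let $H_n=\sqrt{na}\,(d_1-d_0)\circ G^{-1}$. Under $G$, every subsequence has a further subsequence along which $(\BB_n,H_n,v_n)$ converges in law to some $(\BB,H,V)$, with $H=\sqrt a\,\tau'\BB$.

For smooth $f$ with compact support in $(0,1)$, consider $F=G+n^{-1/2}f(G)$. Its log likelihood ratio is $-\int f''\BB_n-\frac12\int f'^2+o_P(1)$. The limiting likelihood ratio is the density for the shift of $\BB$ by $f$, and it is a function of $H$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), $(H_n,v_n)$ also converges under these alternatives. In the limit, $H$ is shifted by $\xi=\sqrt a\,\tau'f$, and the conditional law of $V$ given $H$ is unchanged.

Since $dF/dG\to1$ and $\sqrt n\,(\tau(F)-d_0)\circ G^{-1}\to\tau'f$ uniformly, \eqref{AB} shows that $n\{L(\hat d_n,F)-L(d_1,F)\}$ converges in law to $V^2\|\sqrt aH\|^2-2V\ip H{H-\xi}$. These variables are $O_*(1)$ by Lemma \ref{en}, and $n\{R(d_1,F)-r_n\}\to0$. The hypothesis therefore implies that the limit has nonpositive mean. With $v(H)=\EE[V\mid H]$ and $a_0=\min a$, Jensen's inequality gives
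\[
a_0\,\EE_\xi[v(H)^2\|H\|^2]\le2\,\EE_\xi[v(H)\ip H{H-\xi}].
\]
In the eigenbasis of the injective operator $\Sigma$, write the coordinates of $H$ and $\xi$ as $\sqrt{\lambda_j}\,z_j$ and $\sqrt{\lambda_j}\,\theta_j$. The last display becomes \eqref{gin}. Our functions $f$ are dense in the Cameron--Martin space of $\BB$, so the corresponding $\theta$ are dense in $\ell^2$, and both sides of \eqref{gin} are continuous in $\theta$. Lemma \ref{gauss} gives $V=0$. Hence $v_n\to0$ in probability under $G$, and \eqref{AB} gives $n\{R(\hat d_n,G)-r_n\}\to0$.

\subsection{Proofs of Lemma \ref{shape} and the corollaries}\label{pshape}

\emph{Lemma \ref{shape}.} In the first case, take $f=\sqrt3\,\bar u$ in \eqref{Tl}. Chebyshev's integral inequality gives $\lambda\ge3\int\varrho\bar u\ge T/2$.

In the second case, let $0<x\le1/2$ and $g(u)=u\{1-u/(2x)\}\le\bar u$. Expanding $\int_0^x(f'-fg'/g)^2\ge0$ and integrating by parts gives $\int_0^xf^2/g\le x\int_0^xf'^2$. Hence
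\[
\int_0^xf^2/\bar u\le x\int_0^{1/2}f'^2,
\]
strictly if $x<1/2$ and $f\not\equiv0$ on $[0,1/2]$. On $(0,1/2)$, write $\varrho(u)=\int\II(u\le x)\,\mu(dx)$ for a measure $\mu$ on $(0,1/2]$, so that $\int x\,d\mu=T/2$. Integrate the inequality against $\mu$ and add its mirror image on $[1/2,1]$. For a maximizer $f$ in \eqref{Tl}, this gives $\lambda<T/2$.

\emph{Corollary \ref{always}.} In \eqref{Tl} we have $f^2\le\bar u$, so $T$ and $\lambda$ are continuous in $\varrho\in L^1(0,1)$. As $a$ ranges over the profiles, the positive multiples of $a\tau'^2\bar u$ are dense among the nonnegative integrable functions. It suffices to approximate $\varrho=1-\bar u$, for which $\kappa>2$ by Lemma \ref{shape}.

\emph{Corollary \ref{maxima}.} Here $T=1/\{2(k+2)\}$. The eigenvalue problem for \eqref{Tl} is $-\lambda f''=k^{-2}u^{2/k-2}f$, with $f(0)=f(1)=0$. Its solutions are $\sqrt u\,J_\nu(\lambda^{-1/2}u^{1/k})$ with $\nu=k/2$. So the eigenvalues are the inverse squares of the positive zeros of $J_\nu$, which gives the formula for $\kappa$. Since $j_{1/2}=\pi$ and $j_1=3.83\ldots<4$, we have $\kappa<2$ for $k=1,2$. By Rayleigh's formula (Watson, 1944, Section 15.51), the inverse eighth powers of the zeros add up to
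\[
\frac{5\nu+11}{256(\nu+1)^4(\nu+2)^2(\nu+3)(\nu+4)}.
\]
Hence $\kappa^4\ge(\nu+2)^2(\nu+3)(\nu+4)/(5\nu+11)$. This bound increases with $\nu$ and exceeds $16$ at $\nu=3/2$.

\emph{Corollary \ref{median}.} Let $k=2l+1$. At $u=\Psi(x)$, we have $\varrho=\Psi(1-\Psi)/\Psi'^2$, which is symmetric. It equals $\bar x$ for $l=0$ and $(3+4\bar x)/36$ for $l=1$, so $\kappa\le2$ in these cases.

Let $l\ge2$. The numerator and denominator of $\varrho$ vanish at $x=0$ and increase on $(0,1/2)$. The ratio of their derivatives is $(1-2\Psi)/(2\Psi'')$, a positive multiple of
\[
(1-z)^{1-l}I(z),\qquad z=(1-2x)^2,\quad I(z)=\int_0^1(1-zt^2)^l\,dt .
\]
By Chebyshev's inequality,
\[
-I'(z)\le\frac l{1-z}\int_0^1t^2(1-zt^2)^l\,dt\le\frac{l\,I(z)}{3(1-z)}.
\]
Since $l/3<l-1$, the ratio increases strictly in $z$, and so decreases strictly in $x$. Being a running weighted average of this ratio, $\varrho$ also decreases strictly, and Lemma \ref{shape} gives $\kappa>2$.

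\subsection{Proof of Theorem \ref{normal}}\label{pnormal}

\emph{Step 1: the limiting process.} Let $f_1=\Phi'\circ\Phi^{-1}$ and $f_2=f_1\Phi^{-1}/\sqrt2$. Put
\[
N_{n1}=n^{-1/2}\sum_i\Phi^{-1}(U_i),\qquad N_{n2}=(2n)^{-1/2}\sum_i\{\Phi^{-1}(U_i)^2-1\}.
\]
Then $(\BB_n,N_{n1},N_{n2})$ converges to a Gaussian triple $(\BB,N_1,N_2)$, in which $N_1,N_2$ are independent standard normal variables and $\operatorname{Cov}(\BB(u),N_i)=-f_i(u)$. Take $Y=\BB$ and $Z=\BB+N_1f_1+N_2f_2$, the process of Kac, Kiefer and Wolfowitz (1955). Then $Z$ is independent of $Y-Z$, and $\Sigma=K-f_1\otimes f_1-f_2\otimes f_2$. We have
\[
\|f_1\|^2=\frac1{2\sqrt3\,\pi},\qquad\|f_2\|^2=\frac1{12\sqrt3\,\pi},\qquad T=\frac16-\frac7{12\sqrt3\,\pi}=0.05946\ldots
\]
The eigenvalues of $K$ are $(\pi j)^{-2}$, with odd $j$ on the functions symmetric about $1/2$ and even $j$ on the antisymmetric ones. On each of these subspaces, $\Sigma$ is $K$ minus a positive operator of rank one, so the eigenvalues interlace. Comparing traces, the top eigenvalues of $\Sigma$ on the two subspaces are at most
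\[
\frac{1+1/9}{\pi^2}-\|f_1\|^2<0.0207\qquad\text{and}\qquad\frac{1/4+1/16}{\pi^2}-\|f_2\|^2<0.0164 .
\]
The remaining ones are bounded by $(\pi j)^{-2}$, $j\ge3$. In particular, $2(T-2\gamma\lambda)>0.0352>c$, and \eqref{const} holds.

\emph{Step 2: localization.} As $w_n$ is scalar, $\hat d_n\in\A$ for large $n$. Suppose that \eqref{dom} fails along a sequence, so that \eqref{fail} holds. Implication \eqref{close} remains valid. Also, $w_n>0$ forces $4/b_n\le\hat\sigma\le b_n$ and $\hat p(1-\hat p)\ge b_n^{-2}$. As in Section \ref{pa}, we obtain $\PP(w_n>0)\ge n^{-7}$.

Let $\vartheta$ be the mass which $F$ gives to $[-b_n,b_n]$. Then $\vartheta^n\ge n^{-7}$, so $1-\vartheta\le7(\log n)/n$. Let $\tilde F$ be $F$ conditioned on this interval, with mean $\mu$ and variance $\sigma^2$. In the rest of this step and in Steps 3 and 4, the sample is drawn from $\tilde F$, and $U_i=\tilde F(X_i)$. We still have $\PP(w_n>0)\ge n^{-7}$. By the DKW and Hoeffding inequalities, some sample with $w_n>0$ has $\|F_n-\tilde F\|_\infty$, $|\hat\mu-\mu|$ and $|\hat\sigma^2-\sigma^2|$ all at most $n^{-1/4}$. After decreasing $\zeta$, we conclude that
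\begin{equation}\label{nn}
1/b_n\le\sigma\le b_n,\qquad\bar p\ge b_n^{-2}/2,\qquad\|h\|_\infty\le n^{-\zeta},
\end{equation}
where now $h=\tilde F-G$ and $G(t)=\Phi((t-\mu)/\sigma)$. Define $A_n,B_n$ by \eqref{AB}, and let $\Delta_n=v_n^2B_n-2v_nA_n$. Since $\hat\chi\le1$,
\begin{equation}\label{cond}
n\{R(\hat d_n,F)-R(d_1,F)\}\le\vartheta^n\,\EE[\hat\chi^{\,3}\Delta_n].
\end{equation}

\emph{Step 3: the hypotheses of Lemma \ref{key}.} The variables $(X_i-\mu)/\sigma$ are bounded by $2b_n^2$, and their cdf is within $n^{-\zeta}$ of $\Phi$. So all their absolute moments converge to the normal ones, and their quantile function converges to $\Phi^{-1}$ in every $L^q(0,1)$. It follows that
\[
\sqrt n\,(\hat\mu-\mu)/\sigma=N_{n1}+o_*(1),\qquad\sqrt{2n}\,(\hat\sigma/\sigma-1)=N_{n2}+o_*(1).
\]
Consequently, $g_n=\sqrt n\,(G-d_0)$ has supremum norm and total variation $O_*(1)$, and $\|g_n\circ\tilde F^{-1}-N_{n1}f_1-N_{n2}f_2\|=o_*(1)$. Put
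\[
\xi_n=\sqrt n\,h\circ\tilde F^{-1},\qquad Y_n=\sqrt n\,(d_1-\tilde F)\circ\tilde F^{-1},\qquad Z_n=Y_n+g_n\circ\tilde F^{-1}.
\]
Then $Y_n=\BB_n+O(n^{-1/2})$, so $\EE\ip{\xi_n}{Y_n}\to0$, and $(Y_n,Z_n)$ converges to the pair of Step 1. Replacing $F$ by $\tilde F$ in \eqref{AB} changes $A_n$ and $B_n$ by at most $Cn(1-\vartheta)\|d_1-d_0\|_\infty=o_*(1)$. It turns them into $\ip{\xi_n+Z_n}{Y_n}$ and $\|\xi_n+Z_n\|^2$.

For $W_n$, note that $W_n'=n\int(F_n-d_0)^2d\tilde F$ equals $\|\xi_n+Z_n\|^2+o_*(1+s)$. Let $D=\tilde F-d_0=h+g_n/\sqrt n$. Then $W_n'-W_n=\int\{\sqrt nD+\BB_n(\tilde F)\}^2\,dD$, and $\int D^2\,dD=0$. Therefore
\[
W_n'-W_n=-\sum_i\{h(X_i)^2-\EE h(X_i)^2\}+\int\BB_n(\tilde F)\,d\Big(2hg_n+\frac{g_n^2}{\sqrt n}\Big)+\int\BB_n(\tilde F)^2\,dD .
\]
The sum is $O_*(\|h\|_\infty(1+s))$ by Rosenthal's inequality. In each integral, the integrator has total variation $O_*(1)$ and supremum norm $o_*(1)$. If $\BB_n$ is replaced by its step approximation on a fixed grid, both integrals thus tend to zero in probability. By the asymptotic equicontinuity of $\BB_n$, the error of this replacement is arbitrarily small in probability for a fine grid. Both integrals are also $O_*(1)$, hence $o_*(1)$. So Lemma \ref{key} applies along a subsequence.

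\emph{Step 4: the safeguard.} Let $\chi$ be the value of $\hat\chi$ when $(\hat\sigma,\hat p)$ is replaced by $(\sigma,\tilde F(x_0))$. Then $\hat\chi-\chi=O_*(\eta)$, with $\eta=b_n^2/\sqrt n$, and so $\hat\chi^{\,3}-\chi^3=O_*(\chi^2\eta+\eta^3)$. By Lemma \ref{key},
\begin{align*}
\EE[\hat\chi^{\,3}\Delta_n]&\le Cn^{-\delta}+(1+s)^{-2\gamma}\big\{-c_1\chi^3+C(1+s)(\chi^2\eta+\eta^3)\big\}\\
&\le Cn^{-\delta}+C\eta^3(1+s)^{3-2\gamma}\;\le\;Cn^{-\delta}+Cb_n^6\,n^{-\gamma}.
\end{align*}
Here we maximized over $\chi\ge0$ and used $s\le\sqrt n$. By \eqref{nn}, this bound is $o(\bar p/n)$. Thus \eqref{cond} contradicts \eqref{fail}, and \eqref{dom} is proved.

\emph{Step 5: the risk at a normal distribution.} For a fixed normal $F$, the expansions of Step 3 hold with $\tilde F=F$ and $h=0$, and $\PP(w_n=v_n)\to1$. With $Q=\|Z\|^2$, we get
\[
nR(\hat d_n,F)\to\EE\|Y-\omega(Q)Z\|^2=\tfrac16-T+\EE[\{1-\omega(Q)\}^2Q].
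\]
Now $\{1-\omega(x)\}^2x\le\gamma^2(x-c)_+^2/x\le4\gamma^2x^2/(27c)\le4.32\,x^2$. By Step 1,
\[
\EE Q^2=T^2+2\operatorname{tr}\Sigma^2\le T^2+2\Big\{0.0207^2+0.0164^2+\sum_{j\ge3}(\pi j)^{-4}\Big\}<0.00535 .
\]
The limit is therefore below $0.1073+0.0232=0.1305$. Since $nr_n\to1/6$, the limiting ratio is below $0.783$.

\begin{thebibliography}{99}

\bibitem{ag} Aggarwal, O.P. (1955). {\it Some minimax invariant procedures for estimating a cumulative distribution function}. Ann. Math. Stat. \textbf{26}, 450--463.

\bibitem{bock} Bock, M.E. (1975). {\it Minimax estimators of the mean of a multivariate normal distribution}. Ann. Stat. \textbf{3}, 209--218.

\bibitem{b75} Brown, L.D. (1975). {\it Estimation with incompletely specified loss functions (the case of several location parameters)}. J. Amer. Statist. Assoc. \textbf{70}, 417--427.

\bibitem{b88} Brown, L.D. (1988). {\it Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs}. Ann. Stat. \textbf{16}, 1567--1593.

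\bibitem{cls} Cheng, X., Liao, Z. and Shi, R. (2019). {\it On uniform asymptotic risk of averaging GMM estimators}. Quantitative Economics \textbf{10}, 931--979.

\bibitem{dkw} Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). {\it Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator}. Ann. Math. Stat. \textbf{27}, 642--669.

\bibitem{han} Hansen, B.E. (2016). {\it Efficient shrinkage in parametric models}. J. Econometrics \textbf{190}, 115--132.

\bibitem{hl} Hodges, J.L. and Lehmann, E.L. (1951). {\it Some applications of the Cram\'er--Rao inequality}. Proc. Second Berkeley Symp. Math. Statist. Probab., 13--22.

\bibitem{jlm} Jafari Jozani, M., Leblanc, A. and Marchand, \'E. (2013). {\it On continuous distribution functions, minimax and best invariant estimators, and integrated balanced loss functions}. arXiv:1308.1815.

\bibitem{kkw} Kac, M., Kiefer, J. and Wolfowitz, J. (1955). {\it On tests of normality and other tests of goodness of fit based on distance methods}. Ann. Math. Stat. \textbf{26}, 189--211.

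\bibitem{msm} Moran, S., Snir, M. and Manber, U. (1985). {\it Applications of Ramsey's theorem to decision tree complexity}. J. ACM \textbf{32}, 938--949.

\bibitem{os} Olkin, I. and Spiegelman, C.H. (1987). {\it A semiparametric approach to density estimation}. J. Amer. Statist. Assoc. \textbf{82}, 858--865.

\bibitem{read} Read, R.R. (1972). {\it The asymptotic inadmissibility of the sample distribution function}. Ann. Math. Stat. \textbf{43}, 89--95.

\bibitem{st} Stein, C. (1981). {\it Estimation of the mean of a multivariate normal distribution}. Ann. Stat. \textbf{9}, 1135--1151.

\bibitem{vdv} van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\bibitem{wat} Watson, G.N. (1944). {\it A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

\bibitem{y89} Yu, Q. (1989). {\it Inadmissibility of the empirical distribution function in continuous invariant problems}. Ann. Stat. \textbf{17}, 1347--1359.

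\bibitem{y92} Yu, Q. (1992). {\it Minimax invariant estimator of a continuous distribution function}. Ann. Inst. Stat. Math. \textbf{44}, 729--735.

\bibitem{yc} Yu, Q. and Chow, M. (1991). {\it Minimaxity of the empirical distribution function in invariant estimation}. Ann. Stat. \textbf{19}, 935--951.

\end{thebibliography}
\end{document}
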